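# Connectivity-Preserving Swarm Teleoperation By Many Operators: A Sharp Speed Law Independent Of Swarm Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several operators steer different robots of one swarm, the other robots must move fast enough to keep the range-limited links intact. This paper determines how fast. Suppose that the position commands have speed at most $v$ and are, at each instant, compatible with some placement of the swarm in which every prescribed link uses at most the fraction $1-\epsilon$ of its range. In dimension two or higher, the robot speed needed in the worst case over all networks and all numbers of operators is $v\exp\big((\pi+o(1))/\sqrt{2\epsilon}\big)$ as $\epsilon\to0$. The lower bound holds even for a central planner that knows the future commands. The upper bound is attained by a distributed controller for Euler-Lagrange robots that start from rest with the same margin and communicate without delay. Its speed and force bounds do not depend on the size or topology of the network, although two gains of a virtual layer do. The controller also preserves all links under incompatible commands. Tree networks can already require speed and force exponential in $\epsilon^{-1/2}$.

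## I. Introduction

A teleoperated swarm has to obey its operators and stay connected. Passivity-based designs couple an operator to a group of robots [1] and maintain its algebraic connectivity [2]. Virtual kinematic points separate coordination from the robot dynamics in [3]. Yang, Constantinescu and Shi [4] preserve the physical links of a tree of Euler-Lagrange (EL) robots by state-dependent coupling and damping. They aim to restrain only the harmful part of the user command, and they leave limited actuation and heterogeneous radii for future work. Their approach has since been extended to delays [5] and to several users of a tree network [6]. Supervisory control maintains a network between two operators in [7].

Actuation limits have been studied mostly for autonomous systems. Admissible states for double integrators with bounded controls are found in [8]. Dynamic proxies bring saturated EL networks from rest to consensus in [9], where no moving command has to be followed. Additional inputs are tolerated in [10], up to a bound that deteriorates with the size of the network. To the best of the author's knowledge, it has not been known whether robots of fixed capability can execute, in arbitrarily large swarms, all commands of bounded speed that are compatible with connectivity with a fixed margin. With one informed robot, as in [4], the swarm can translate rigidly at the speed of the command. With several, nearly taut links act as levers, and a slow command can force a fast motion elsewhere.

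The main contribution of this paper is the asymptotically exact value of this amplification. Let $\Gamma(\epsilon)$ be the least ratio of robot speed to command speed that suffices for every network and all commands compatible with a relative range margin $\epsilon$. In dimension $n\geq2$, this ratio is finite and
$$\lim_{\epsilon\to0}\sqrt{2\epsilon}\,\ln\Gamma(\epsilon)=\pi .$$
The upper bound comes from a distributed controller with bounded forces, for EL robots that start from rest on any connected, delay-free network with heterogeneous radii. Its key component is a causal rate limiter for vector signals whose incremental $\mathcal L_\infty$ gain is arbitrarily close to one. The lower bound shows that any successful strategy must behave like an average over time scales, and that the weights of this average can change only slowly.

The closest mathematical precedents are the trade-off between speed and accuracy for a single mobile facility [11], and the continuous dependence of Lipschitz extensions on their data [12], [13]. Several tools are borrowed. The virtual points follow [3], [9], and the link potential and sliding variable are adapted from [4]. The limiter selects its bandwidth by a form of the discrepancy principle [14], and its kernel is the density of least Fisher information on an interval [15]. Smoothing and averaging of coarsely Lipschitz maps are standard in nonlinear functional analysis [16], [17].

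## II. Problem Formulation

Consider $N$ robots with positions $\mathbf x_i\in\mathbb R^n$ and smooth EL dynamics
$$\mathbf M_i(\mathbf x_i)\ddot{\mathbf x}_i+\mathbf C_i(\mathbf x_i,\dot{\mathbf x}_i)\dot{\mathbf x}_i=\mathbf u_i .\tag{1}$$
The dynamics have the usual properties:

- **P.1** $\mathbf M_i$ is symmetric, and $\lambda_{i1}\mathbf I\preceq\mathbf M_i\preceq\lambda_{i2}\mathbf I$ with $\lambda_{i1}>0$.
- **P.2** $\dot{\mathbf M}_i-2\mathbf C_i$ is skew-symmetric.
- **P.3** $\|\mathbf C_i(\mathbf x,\mathbf y)\mathbf z\|\le c_i\|\mathbf y\|\|\mathbf z\|$.

The links to be preserved form a fixed, connected, undirected graph with edge set $\mathcal E$. Link $(i,j)$ has radius $r_{ij}$ and is intact while $\|\mathbf x_{ij}\|=\|\mathbf x_i-\mathbf x_j\|<r_{ij}$. Let $r_{\min}$ be the smallest radius. Each robot $s$ in a nonempty set $\mathcal S$ of informed robots receives its own position command $\boldsymbol\xi_s(t)$. A constant command models a robot that must hold station.

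Three classical facts will be used in Section III:

- **L.1** [18] In a real Hilbert space, $2|\langle e,f\rangle\langle e,g\rangle|\le\|f\|\|g\|+|\langle f,g\rangle|$ whenever $\|e\|=1$.
- **L.2** [19] The squared distance to a nonempty closed convex subset of a Hilbert space is differentiable. Its gradient at $f$ is $2(f-\Pi f)$, where $\Pi f$ is the nearest point of the set.
- **L.3** [20] If a Lipschitz function $f$ vanishes at both ends of an interval of length $\ell$, then $\int\dot f^2\ge(\pi/\ell)^2\int f^2$ over that interval.

**Assumption 1.** The robots start from rest, and $\|\mathbf x_{ij}(0)\|<\hat r_{ij}:=(1-\epsilon)r_{ij}$ for all $(i,j)\in\mathcal E$, where $0<\epsilon\le1/2$.

**Assumption 2.** Every command is $v$-Lipschitz, with $v>0$, and $\boldsymbol\xi_s(0)=\mathbf x_s(0)$.

A bounded user force, as in [4], produces such a command when $\dot{\boldsymbol\xi}_s$ is taken proportional to the force. The harmful part of the commands is measured by the *conflict*
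$$H(t)=\min\Big\{\max_{s\in\mathcal S}\|\mathbf y_s-\boldsymbol\xi_s(t)\|\ :\ \|\mathbf y_{ij}\|\le\hat r_{ij}\ \ \forall(i,j)\in\mathcal E\Big\}.\tag{2}$$
The minimum is attained, $H$ is $v$-Lipschitz, and $H(0)=0$. Commands with $H\equiv0$ are called *compatible*. Compatibility concerns each instant separately, and says nothing about how fast the placements $\mathbf y$ must move.

**Problem 1.** Under Assumptions 1 and 2, find distributed control laws such that:

1. all links in $\mathcal E$ remain intact;
2. the informed robots follow their commands, up to a prescribed tolerance and an error proportional to the conflict;
3. the speeds and forces obey bounds that do not depend on $N$, $\mathcal E$ or $\mathcal S$.

Solutions will be compared with a planner that has complete information and no dynamics.

**Definition 1.** The *speed ratio* $\Gamma(\epsilon)$ is the infimum of the numbers $\Gamma$ with the following property. For every network, initial configuration and compatible commands satisfying Assumptions 1 and 2, and every $\delta>0$, there are $\Gamma v$-Lipschitz curves $\mathbf x_i(t)$ that start from that configuration, keep all links intact, and satisfy $\|\mathbf x_s-\boldsymbol\xi_s\|\le\delta$ for all $s\in\mathcal S$.

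## III. Main Results

The controller has three layers. Each robot updates a virtual point $\mathbf y_i$ together with its neighbours, passes it through a rate limiter, and tracks the output. Only the first layer uses communication. It is the gradient flow
$$\begin{aligned}
\dot{\mathbf y}_i&=-k_2\nabla_i\Psi,\qquad \mathbf y(0)=\mathbf x(0),\\
\Psi(\mathbf y,t)&=\sum_{(i,j)\in\mathcal E}\frac{\|\mathbf y_{ij}\|^2}{\hat r_{ij}^2-\|\mathbf y_{ij}\|^2}+\sum_{s\in\mathcal S}\cosh\big(k_1\|\mathbf y_s-\boldsymbol\xi_s(t)\|\big).
\end{aligned}\tag{3}$$
The potential is smooth and convex in $\mathbf y$ on the set where all $\|\mathbf y_{ij}\|<\hat r_{ij}$. Its initial value $\Psi_0$ does not depend on the gains.

**Proposition 1.** *Under Assumptions 1 and 2, for all $k_1,k_2>0$, the solution of (3) exists for all $t\ge0$ and satisfies $\|\mathbf y_{ij}\|<\hat r_{ij}$ on every link. Given $\delta>0$, let $\Lambda=\delta+\sum_{\mathcal E}r_{ij}$. If*
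$$e^{k_1\delta/2}\ge4\big(\Psi_0+N+2|\mathcal E|\Lambda/\delta\big),\qquad k_2\ge256\,k_1vN\Lambda^2,\tag{4}$$
*then $\|\mathbf y_s(t)-\boldsymbol\xi_s(t)\|\le H(t)+\delta$ for all $s\in\mathcal S$ and $t\geq0$.*

*Proof.* Along (3), $\dot\Psi\le-k_2\|\nabla\Psi\|^2+k_1v\Psi$ almost everywhere. Thus $\Psi$ is bounded on bounded time intervals, which gives the first claim.

Let $B(t)=\cosh(k_1(H+\delta))$. Contract a minimizer of (2) towards one of its points by the factor $1-\delta/(2\Lambda)$, and call the result $\hat{\mathbf y}$. No point moves by more than $\delta/2$, and each link term of $\Psi(\hat{\mathbf y},t)$ is at most $2\Lambda/\delta$. By (4),
$$\Psi(\hat{\mathbf y},t)\le2|\mathcal E|\Lambda/\delta+Ne^{k_1(H+\delta/2)}\le B(t)/2,\qquad\Psi_0\le B(0)/2 .$$

Suppose that $3B/4\le\Psi\le B$. Then $\|\mathbf y_s-\boldsymbol\xi_s\|\le H+\delta$, and connectedness gives $\|\mathbf y_i-\hat{\mathbf y}_i\|\le2(H+\Lambda)$ for every $i$. Since $k_1\delta\ge2$,
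$$(H+\Lambda)^2\le(\Lambda^2+2/k_1^2)(1+k_1^2H^2/2)\le2\Lambda^2B .$$
Convexity now yields
$$\|\nabla\Psi\|^2\ge\frac{(B/4)^2}{4N(H+\Lambda)^2}\ge\frac{B}{128N\Lambda^2}.$$
Hence $\frac{d}{dt}\ln(\Psi/B)\le-k_2/(128N\Lambda^2)+2k_1v\le0$ in this range. The ratio $\Psi/B$ therefore never exceeds $3/4$, which gives the second claim. ∎

Proposition 1 gives no network-independent bound on the speed of the virtual points. The second layer must slow them down without separating neighbours and without altering signals that are already slow.

Fix $L\ge32$, and set
$$U=ve^L,\qquad a=L^{-1/5}\le\tfrac12,\qquad\nu=8\pi^2L^{-12/5}<1 .$$
Let $q(\rho)=\frac2L\sin^2(\pi\rho/L)$ on $[0,L]$, and $q=0$ elsewhere. This is a $C^1$ probability density, and $q'/q=\frac{2\pi}L\cot(\pi\rho/L)$ decreases on $(0,L)$. Let $\rho_0$ be the point where $q'/q=-a$. Define $\bar q=q$ for $\rho\le\rho_0$, and $\bar q(\rho)=q(\rho_0)e^{-a(\rho-\rho_0)}$ for $\rho>\rho_0$. Then $\bar q\ge q$, the function $e^{a\rho}\bar q(\rho)$ is nondecreasing, and
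$$\int(\bar q-q)\le\nu,\quad\int_{|q'|>aq}|q'|\le\nu,\quad\int_0^\infty\frac{q'^2}{\bar q}\le\frac{4\pi^2}{L^2},\quad\int e^\rho q\le\frac{4\pi^2e^L}{L^3}.\tag{5}$$
Indeed, $\sin^2\le\tan^2$ gives $q(\rho_0)\le8\pi^2/(a^2L^3)=a\nu$, and the first two integrals are at most $q(\rho_0)/a$ and $2q(\rho_0)$. The third is at most $\int_0^L q'^2/q=4\pi^2/L^2$. The fourth follows from $q\le2\pi^2(L-\rho)^2/L^3$.

Extend a continuous signal $\mathbf y:[0,\infty)\to\mathbb R^n$ by $\mathbf y(0)$ to negative times, and define
$$\begin{aligned}
\mathbf G(t,h)&=\int\mathbf y(t-he^\rho)\,q(\rho)\,d\rho,\\
D(t,h)^2&=\inf_{\mathbf z\ v\text{-Lipschitz}}\int\|(\mathbf y-\mathbf z)(t-he^\rho)\|^2\,\bar q(\rho)\,d\rho .
\end{aligned}$$
The proposed rate limiter is
$$\mathcal F[\mathbf y](t)=\mathbf G(t,h(t)),\qquad h(t)=\inf\{h>0:\ D(t,h)\le Uh\}.\tag{6}$$
It averages the past of its input, with a lag $h$ determined by how far that past is from a slow signal.

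Let $\mathcal H=\mathcal L_2((0,\infty),\bar q\,d\rho;\mathbb R^n)$. For given $(t,h)$, a signal is regarded as an element of $\mathcal H$ by evaluating it at $t-he^\rho$. The $v$-Lipschitz signals that lie in $\mathcal H$ form a set $h\mathcal Z$, where $\mathcal Z$ does not depend on $(t,h)$. This set is convex and invariant under adding constants. It is closed because almost-everywhere limits retain a Lipschitz bound. Hence the infimum defining $D$ is attained, and $D=\|\mathbf R\|_{\mathcal H}$ for the *residual* $\mathbf R=\mathbf y-\mathbf z$. For fixed $t$, $D$ is bounded, and it is continuous in $h>0$ by dominated convergence.

**Proposition 2.** *For $h'\ge h>0$,*
$$D(t,h')\le(h'/h)^{a/2}D(t,h).\tag{7}$$
*For each $\eta>0$, the equation $D(t,h)+\eta=Uh$ has a unique root $h_\eta(t)$. This root is $1$-Lipschitz in $t$ and tends to $h(t)$ as $\eta\to0$.*

*Proof.* In $D(t,h)^2$, the instant $\tau$ has weight $\omega_{t,h}(\tau)=\bar q(\ln(\ell/h))/\ell$, where $\ell=t-\tau$. The weight is zero for $\ell\le h$. Monotonicity of $e^{a\rho}\bar q$ gives $\omega_{t,h'}\le(h'/h)^a\omega_{t,h}$, which proves (7). Consequently $(D+\eta)/h$ decreases strictly from $\infty$ to $0$, so there is a unique root. As $\eta\to0$, it tends to $\inf\{h:D<Uh\}$, which equals $h(t)$ by (7).

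Now let $h=h_\eta(t)$, $h'=h+|t'-t|$ and $\ell'=t'-\tau$. If $\ell'>h'$, then $|\ell/\ell'-1|\le1-h/h'$, and so $h/h'\le\ell/\ell'\le h'/h$. Therefore
$$\omega_{t',h'}\le\Big(\frac{\ell h'}{\ell'h}\Big)^{a}\frac{\ell}{\ell'}\,\omega_{t,h}\le\Big(\frac{h'}h\Big)^{2}\omega_{t,h}.$$
It follows that $D(t',h')+\eta\le Uh'$, that is, $h_\eta(t')\le h_\eta(t)+|t'-t|$. ∎

The next lemma is the reason why the size of the swarm drops out.

**Lemma 1.** *The limiter (6) is causal, satisfies $\mathcal F[\mathbf y](0)=\mathbf y(0)$, and has the following properties for all continuous $\mathbf y,\mathbf y'$.*

1. *$\mathcal F[\mathbf y]$ is $2U$-Lipschitz.*
2. *If $\mathbf z$ is $v$-Lipschitz, then $\mathcal F[\mathbf z]=\mathbf z$ and $\limsup_{t\to\infty}\|\mathcal F[\mathbf y]-\mathbf z\|\le2\limsup_{t\to\infty}\|\mathbf y-\mathbf z\|$.*
3. *For an absolute constant $c_0>0$,*
$$\|\mathcal F[\mathbf y](t)-\mathcal F[\mathbf y'](t)\|\le\chi_L\max_{0\le\tau\le t}\|\mathbf y(\tau)-\mathbf y'(\tau)\|,\qquad\chi_L=1+\frac{\pi^2}{2L^2}+\frac{c_0}{L^{11/5}}.\tag{8}$$

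*Proof.* Causality and the initial value are immediate. Since $\mathbf G$ is continuous up to $h=0$, it suffices to prove items 1 and 3 with $h_\eta$ in place of $h$, and then let $\eta\to0$.

*Item 1.* The function $\mathbf G$ is the convolution of $\mathbf y$ with the compactly supported $C^1$ kernel $q(\ln(\ell/h))/\ell$, so it is $C^1$ for $h>0$. At $h=h_\eta(t)$, write $\mathbf y=\mathbf z+\mathbf R$ with $\|\mathbf R\|_{\mathcal H}\le Uh$. Use the Lipschitz bound on $\mathbf z$, and differentiate the kernel against $\mathbf R$. By (5),
$$\|\partial_t\mathbf G\|\le v+\frac1h\int\|\mathbf R\|\,(q+|q'|)\le v+U\Big(1+\frac{2\pi}L\Big),$$
$$h\,\partial_h\mathbf G=-\int\mathbf R\,q'+\mathbf E,\qquad\|\mathbf E\|\le\frac{4\pi^2Uh}{L^3}.\tag{9}$$
Because $|\dot h_\eta|\le1$, the output speed is at most $v+U(1+4\pi/L+4\pi^2/L^3)\le2U$.

*Item 2.* For the input $\mathbf z$, $D=0$, so $h(t)=0$ and the output is $\mathbf z$. For the input $\mathbf y$, suppose that $d=\limsup\|\mathbf y-\mathbf z\|$ is finite, and fix $h>2d/U$. Dominated convergence gives $\limsup_tD(t,h)\le d\sqrt{1+\nu}<Uh$. Thus $h(t)\le h$ for large $t$. By (5), $\limsup\|\mathcal F[\mathbf y]-\mathbf z\|\le d+4\pi^2Uh/L^3$. Letting $h\downarrow2d/U$ gives the claim.

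*Item 3.* Fix $t$ and a signal $\mathbf X$ with $\|\mathbf X\|\le1$ on $(-\infty,t]$. Let $D_\theta(h)$, $\mathbf G_\theta(h)$ and $h_\theta$ denote $D(t,h)$, $\mathbf G(t,h)$ and $h_\eta(t)$ for the input $\mathbf y+\theta\mathbf X$. It must be shown that $\mathbf P(\theta)=\mathbf G_\theta(h_\theta)$ is $\chi_L$-Lipschitz.

By (7), $h^{-a/2}(D_{\theta'}(h)+\eta)$ is nonincreasing in $h$. Comparing its values at $h_\theta$ and $h_{\theta'}$, whichever is larger, gives
$$\Big(1-\frac a2\Big)\Big|\ln\frac{h_{\theta'}}{h_\theta}\Big|\le\Big|\ln\frac{D_{\theta'}(h_\theta)+\eta}{D_\theta(h_\theta)+\eta}\Big|.\tag{10}$$
Hence $h_\theta$ and $\mathbf P$ are locally Lipschitz.

Fix a point where $h_\theta$ is differentiable, with lag $h$ and residual $\mathbf R$. For a unit vector $\mathbf e\in\mathbb R^n$, set
$$\alpha=1-\mathbf e^{\mathsf T}\mathbf X\in[0,2],\qquad A=\int\alpha q,\qquad\boldsymbol\zeta=\mathbf X-\mathbf e,\qquad\boldsymbol\varphi=\mathbf e\,q'/\bar q .$$
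Since $\|\boldsymbol\zeta\|^2\le2\alpha$ pointwise, (5) gives
$$\|\boldsymbol\zeta\|_{\mathcal H}^2\le2A+4\nu,\qquad\|\boldsymbol\varphi\|_{\mathcal H}\le\frac{2\pi}L,\qquad|\langle\boldsymbol\zeta,\boldsymbol\varphi\rangle|=\Big|\int\alpha q'\Big|\le aA+2\nu .\tag{11}$$

Let $S$ be the upper limit of $|D_{\theta'}(h)-D_\theta(h)|/|\theta'-\theta|$ as $\theta'\to\theta$. Adding a constant to the input does not change $D$, so $S\le\|\boldsymbol\zeta\|_{\mathcal H}$. If $\mathbf R\ne\mathbf 0$, the same invariance and L.2 give $S=|\langle\mathbf R,\boldsymbol\zeta\rangle|/\|\mathbf R\|_{\mathcal H}$. By L.1 and $\|\mathbf R\|_{\mathcal H}\le Uh$,
$$S\,|\langle\mathbf R,\boldsymbol\varphi\rangle|\le\frac{Uh}2\big(\|\boldsymbol\zeta\|_{\mathcal H}\|\boldsymbol\varphi\|_{\mathcal H}+|\langle\boldsymbol\zeta,\boldsymbol\varphi\rangle|\big),$$
and this also holds if $\mathbf R=\mathbf 0$. By (10), $|d\ln h_\theta/d\theta|\le(1+a)S/(Uh)$. The chain rule, (9) and (11) then give
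$$\begin{aligned}
\mathbf e^{\mathsf T}\mathbf P'(\theta)&=1-A+\frac{d\ln h_\theta}{d\theta}\big(\mathbf e^{\mathsf T}\mathbf E-\langle\mathbf R,\boldsymbol\varphi\rangle\big)\\
&\le1-(1-a)A+k\big(\sqrt{2A}+2\sqrt\nu\big)+2\nu,
\end{aligned}$$
where $k=(1+a)(\pi/L+4\pi^2/L^3)$. The maximum over $A\ge0$ is
$$1+\frac{k^2}{2(1-a)}+2k\sqrt\nu+2\nu=1+\frac{\pi^2}{2L^2}+O(L^{-11/5}).$$
As $\mathbf e$ is arbitrary, (8) follows. ∎

**Remark 1.** Two robots select different lags only if the difference of their inputs fluctuates. Averaging a fluctuating vector shortens it, and this compensates for most of the separation caused by the different lags. This is why the excess gain in (8) is of order $L^{-2}$ rather than $L^{-1}$.

The third layer is the proportional plus damping law
$$\mathbf u_i=-K_i\mathbf s_i,\qquad\mathbf s_i=\dot{\mathbf x}_i+\sigma(\mathbf x_i-\mathbf p_i),\qquad\mathbf p_i=\mathcal F[\mathbf y_i].\tag{12}$$

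**Theorem 1.** *Under Assumptions 1 and 2, design the controller (3), (6), (12) as follows:*

1. *pick a tolerance $0<\delta\le\epsilon^2r_{\min}/2$;*
2. *select $k_1$ and $k_2$ by (4);*
3. *take the smallest $L\ge32$ with $\chi_L\le1+\epsilon$, so that $L=(\pi+o(1))/\sqrt{2\epsilon}$ as $\epsilon\to0$;*
4. *set $\sigma=4U/\delta$ and $K_i=\sqrt{\lambda_{i2}/\lambda_{i1}}\,(5\sigma\lambda_{i2}+12c_iU)$.*

*Then all links remain intact, every informed robot satisfies*
$$\begin{aligned}
\|\mathbf x_s(t)-\boldsymbol\xi_s(t)\|&\le(1+\epsilon)\max_{0\le\tau\le t}H(\tau)+3\delta,\\
\limsup_{t\to\infty}\|\mathbf x_s-\boldsymbol\xi_s\|&\le2\limsup_{t\to\infty}H+3\delta,
\end{aligned}\tag{13}$$
*and every robot satisfies*
$$\|\dot{\mathbf x}_i\|\le6ve^L,\qquad\|\mathbf u_i\|\le\sqrt{\frac{\lambda_{i2}}{\lambda_{i1}}}\Big(\frac{40\lambda_{i2}}\delta+24c_i\Big)v^2e^{2L}.\tag{14}$$

*Proof.* Let $\mathbf e_i=\mathbf x_i-\mathbf p_i$ and $V_i=\frac12\mathbf s_i^{\mathsf T}\mathbf M_i\mathbf s_i$. Both vanish at $t=0$. As long as $V_i\le2\lambda_{i1}U^2$, P.1 gives $\|\mathbf s_i\|\le2U$. Since $\dot{\mathbf e}_i=-\sigma\mathbf e_i+\mathbf s_i-\dot{\mathbf p}_i$ and $\|\dot{\mathbf p}_i\|\le2U$, it follows that
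$$\|\mathbf e_i\|\le4U/\sigma=\delta,\qquad\|\dot{\mathbf x}_i\|\le6U,\qquad\|\dot{\mathbf e}_i\|\le8U .$$
The dynamics (1) read $\mathbf M_i\dot{\mathbf s}_i+\mathbf C_i\mathbf s_i=\mathbf u_i+\sigma(\mathbf M_i\dot{\mathbf e}_i+\mathbf C_i\mathbf e_i)$. By P.1–P.3,
$$\dot V_i\le\|\mathbf s_i\|\big[2U(4\sigma\lambda_{i2}+12c_iU)-K_i\|\mathbf s_i\|\big].$$
If $V_i$ reached $2\lambda_{i1}U^2$ for a first time, then $\|\mathbf s_i\|\ge2U\sqrt{\lambda_{i1}/\lambda_{i2}}$ at that time. The bracket would be negative just before it, a contradiction. The bounds therefore hold for all time, and (14) follows.

By Proposition 1 and (8),
$$\|\mathbf x_{ij}\|\le\|\mathbf p_{ij}\|+2\delta<(1+\epsilon)(1-\epsilon)r_{ij}+\epsilon^2r_{ij}=r_{ij}.$$
In particular, the communication needed by (3) is never interrupted. Finally, $\mathcal F[\boldsymbol\xi_s]=\boldsymbol\xi_s$. Applying items 2 and 3 of Lemma 1 to $\mathbf y_s$ and $\boldsymbol\xi_s$, together with Proposition 1 and $\|\mathbf e_s\|\le\delta$, gives (13). ∎

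Theorem 1 solves Problem 1 and shows that $\Gamma(\epsilon)\le6e^L$. To prove that the leading term of the exponent cannot be improved, identify the plane with $\mathbb C$. The following lemma states that an almost nonexpansive, translation-equivariant map is a weighted average at every scale. It also bounds the rate at which the weights change with the scale.

**Lemma 2.** *Let $\mathcal B$ be a fixed finite set. For a sequence $\mu\downarrow0$, let $\Phi^\mu:\mathbb C^{\mathcal B}\to\mathbb C$ be $C^1$ in the real sense. Suppose that $\Phi^\mu(y+c\mathbf 1)=\Phi^\mu(y)+c$ for $c\in\mathbb C$, and that $\Phi^\mu$ has Lipschitz constant $\lambda\le1+\mu^2/2+O(\mu^3)$ for the norm $\|y\|_\infty=\max_b|y_b|$. Then there is a Lipschitz curve $w(\tau)$, $\tau\in\mathbb R$, of probability vectors such that, along a subsequence,*
$$e^{-\tau/\mu}\big[\Phi^\mu(e^{\tau/\mu}y)-\Phi^\mu(0)\big]\to\sum_bw_b(\tau)y_b\qquad\forall\tau,y.\tag{15}$$
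*Moreover, for almost every $\tau$,*
$$\Big|\sum_b\dot w_bg_b\Big|\le2\Big(\sum_bw_bg_b^2\Big)^{1/2}\qquad\forall g\in\mathbb R^{\mathcal B}.\tag{16}$$

*Proof.* Write $d\Phi^\mu=\sum_b(\alpha_b\,dy_b+\beta_b\,d\bar y_b)$. Equivariance gives $\sum\alpha_b=1$ and $\sum\beta_b=0$. For $|\omega|=1$, let $z_b=\alpha_b+\omega\bar\beta_b$. Then $\sum z_b=1$. Also $\sum|z_b|\le\lambda$, because this sum is the norm of the real functional $\operatorname{Re}(\omega^{-1/2}d\Phi^\mu)$. Since $(\operatorname{Im}z_b)^2\le2|z_b|(|z_b|-\operatorname{Re}z_b)$, the Cauchy-Schwarz inequality gives, for real $g$,
$$\Big|\sum g_b\operatorname{Im}z_b\Big|^2\le2(\lambda-1)\sum g_b^2|z_b| .$$
As $\omega$ and $g$ are arbitrary, $\beta_b$ and $\operatorname{Im}\alpha_b$ are $O(\mu)$. Further, $0\le|z_b|\le\operatorname{Re}z_b+\lambda-1\le\operatorname{Re}\alpha_b+O(\mu)$. Choose $\omega$ so that $\omega\sum g_b\bar\beta_b$ is purely imaginary, and use both $\omega$ and $-\omega$. For fixed $g$, this yields
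$$\Big|\sum g_b\beta_b\Big|^2\le\mu^2\Big(\sum g_b^2\operatorname{Re}\alpha_b+O(\mu)\Big).\tag{17}$$

Consider the rescaled maps in (15), allowing $\tau$ to vary with $\mu$. They are uniformly Lipschitz and vanish at $0$. Every subsequence has a further subsequence that converges locally uniformly, with weak-* convergence of the derivatives. The limit is Lipschitz and satisfies the Cauchy-Riemann equations in the sense of distributions. It is therefore holomorphic, and linear by Liouville's theorem. Its coefficients are nonnegative and sum to one.

Define $w_b^\mu(\tau)$ as the mean of $\operatorname{Re}\alpha_b(e^{\tau/\mu}y)$ over $\|y\|_\infty\le1$. The preceding compactness argument gives two facts, uniformly in $\tau$:

- the rescaled map differs from $\sum w_b^\mu(\tau)y_b$ by $o(1)$ on bounded sets;
- the mean of $\operatorname{Re}\alpha_b(e^{\tau/\mu}y)$ under any fixed probability density is $w_b^\mu(\tau)+o(1)$.

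Fix a real $g$ and $\eta>0$. Let $g'\in\mathbb C^{\mathcal B}$ be uniform on $\|g'-g\|_\infty\le\eta$, and let $\theta$ be an independent uniform angle. Put $\zeta=\tau/\mu+\mathrm i\theta$ and
$$I(\tau)=\operatorname{Re}\mathbb E\big[e^{-\zeta}\Phi^\mu(e^\zeta g')\big]=\sum w_b^\mu(\tau)g_b+o(1).$$
The second equality uses the first fact and $\mathbb E\,e^{-\mathrm i\theta}=0$. Now $\mu\partial_\tau+\mathrm i\partial_\theta=2\partial_{\bar\zeta}$, and derivatives in $\theta$ have zero mean. Hence
$$\dot I=\frac2\mu\operatorname{Re}\mathbb E\Big[e^{-2\mathrm i\theta}\sum\overline{g'_b}\,\beta_b(e^\zeta g')\Big].$$
The vector $e^{\mathrm i\theta}g'$ has a density. By (17), $\beta_b=O(\mu)$, Jensen's inequality and the second fact,
$$|\dot I|\le2\Big(\sum w^\mu_bg_b^2+o(1)\Big)^{1/2}+O(\eta).$$
Taking coordinate vectors for $g$ shows that $w^\mu$ is within $o(1)$ of a bounded, uniformly Lipschitz family. A subsequence thus converges locally uniformly to a Lipschitz curve $w$, and (15) holds. Integrating the last inequality, letting $\mu\to0$ and then $\eta\to0$, gives (16) wherever $w$ is differentiable. ∎

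**Theorem 2.** *For $n\ge2$,*
$$\lim_{\epsilon\to0}\sqrt{2\epsilon}\,\ln\Gamma(\epsilon)=\pi .$$
*Moreover, for each $\gamma\in(0,\pi)$ and all sufficiently small $\epsilon$, there are a finite network with equal radii $r$ and compatible commands with the following property. No curves of speed at most $ve^{\gamma/\sqrt{2\epsilon}}$, wherever they start, keep all links intact and all informed robots within $r$ of their commands.*

*Proof.* By Theorem 1, only the second statement needs proof. Orthogonal projection onto a plane reduces it to $n=2$. Scale so that $r=v=1$, and put $\mu=\sqrt{2\epsilon}$. Suppose that, along a sequence $\mu\to0$, such curves exist for all these networks and commands. Fix $\kappa>0$ with $\gamma+\kappa<\pi$, and a large integer $J$. Implied constants may depend on $J$.

*Step 1: the networks.* Let $\mathcal B=\{0,\dots,J^2-1\}^J$, $T_j=e^{j\kappa/\mu}$ and $t_b=\sum_{j=1}^Jb_jT_j$. Let $j(b,b')$ be the highest index at which $b$ and $b'$ differ, with $j(b,b)=0$. For small $\mu$,
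$$T_j/2\le|t_b-t_{b'}|\le J^2T_j\qquad\text{if }j(b,b')=j\ge1.\tag{18}$$
For $y\in\mathbb C^{\mathcal B}$, let $Y_y(t)$ interpolate the values $Y_y(t_b)=y_b$ piecewise linearly and be constant after the last $t_b$.

The robots are the points $y$ of the lattice $\mu^3(\mathbb Z+\mathrm i\mathbb Z)^{\mathcal B}$ in a box centred at $0$. Two robots are linked if $\|y-y'\|_\infty<1-\epsilon$. Robot $y$ has the initial position $Y_y(0)$. It is informed if $Y_y$ is $1$-Lipschitz, and its command is then $Y_y$. The network is connected. Since $|Y_y-Y_{y'}|\le\|y-y'\|_\infty$, both assumptions hold and the commands are compatible.

*Step 2: a map extracted from the motion.* Let $x_y(t)$ be the supposed curves, and set $F(y)=(x_y(t_b))_{b\in\mathcal B}$. Robot $0$ is informed, so each $F(y)$ stays bounded as the box grows. A diagonal limit defines $F$ on the whole lattice. Extend it to $\mathbb C^{\mathcal B}$ by rounding every entry to a nearest lattice value, with one fixed rule for ties.

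Points at distance at most $1-\epsilon-2\mu^3$ round to equal or linked robots. Subdividing segments therefore gives
$$\|F(y)-F(y')\|_\infty\le\big(1+\mu^2/2+O(\mu^3)\big)\|y-y'\|_\infty+1.\tag{19}$$

Convolve $F$ with a fixed smooth probability density, rescaled to have support of radius $\mu^{-6}$. This preserves (19), changes $F$ by $O(\mu^{-6})$, and makes its second derivatives $O(\mu^6)$. A derivative in a unit direction then differs by $O(\mu^3)$ from the difference quotient with step $\mu^{-3}$. By (19), the smoothed map has Lipschitz constant at most $1+\mu^2/2+O(\mu^3)$.

Next average $F(y+c\mathbf 1)-c\mathbf 1$ over discs $|c|\le k$. The integrand is bounded in $c$, because constant lattice vectors are informed. As $k\to\infty$, a subsequence of the averages converges locally in $C^1$. The limit, again called $F$, obeys the same Lipschitz bound and satisfies $F(y+c\mathbf 1)=F(y)+c\mathbf 1$.

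The speed limit survives all these operations:
$$|F_b(y)-F_{b'}(y)|\le e^{\gamma/\mu}|t_b-t_{b'}|.\tag{20}$$
Suppose also that $y_b$ depends only on the digits $b_j,\dots,b_J$, and that $\|y\|_\infty\le T_j/8$. By (18), every $y+c\mathbf 1$ then rounds to an informed robot. For such $y$,
$$\|F(y)-y\|_\infty=O(\mu^{-6}).\tag{21}$$

*Step 3: the weights of the time scales.* Apply Lemma 2 to every component of $F$. This gives a Lipschitz curve $W(\tau)$ of row-stochastic matrices. For $0\le j\le J$, let
$$p_j(\tau)=\frac1{|\mathcal B|}\sum_{j(b,b')=j}W_{bb'}(\tau).$$
These numbers sum to one. Averaging (16) over the rows and using Jensen's inequality gives $|\sum\dot p_jg_j|\le2(\sum p_jg_j^2)^{1/2}$ for all real $g$. Choosing $g_j=\dot p_j/p_j$ where $p_j>0$, and $g_j=0$ elsewhere, yields
$$\sum_{p_j>0}\dot p_j^2/p_j\le4\qquad\text{almost everywhere}.\tag{22}$$

Let $1\le j\le J$. If $0<\tau<j\kappa$, then (21) shows that $W(\tau)$ fixes the indicator vector of $\{b':j(b,b')<j\}$, for every $b$. Row $b$ is thus supported on that set, and
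$$p_j(\tau)=0\qquad\text{for }0<\tau\le j\kappa.\tag{23}$$
If $\tau>j\kappa+\gamma$, then (18) and (20) show that the $J^2$ rows obtained by varying the digit $b_j$ are equal. Their sets $\{b':j(b,b')=j-1\}$ are disjoint, so
$$p_{j-1}(\tau)\le J^{-2}\qquad\text{for }\tau\ge j\kappa+\gamma.\tag{24}$$

*Step 4: the contradiction.* For $1\le j\le J-1$ and $\tau>0$, define the Lipschitz functions $f_j=\max(\sqrt{p_j}-1/J,\,0)$. By (23) and (24), $f_j$ vanishes outside the interval $(j\kappa,(j+1)\kappa+\gamma)$, whose length is $\gamma+\kappa$. By (22), $\sum\dot f_j^2\le1$.

On $[\kappa+\gamma,J\kappa]$, $p_0\le J^{-2}$ and $p_J=0$. On that interval,
$$\sum_{j=1}^{J-1} f_j^2\ge\sum_{j=1}^{J-1}\Big(p_j-\frac2J\sqrt{p_j}\Big)\ge1-\frac3{\sqrt J}.$$
Summing L.3 over $j$ gives
$$J\kappa+\gamma\ \ge\ \sum_j\int\dot f_j^2\ \ge\ \Big(\frac\pi{\gamma+\kappa}\Big)^2\Big(1-\frac3{\sqrt J}\Big)\big((J-1)\kappa-\gamma\big).$$
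Since $\gamma+\kappa<\pi$, this is false for large $J$. ∎

**Remark 2.** Any rate limiter that reproduces $v$-Lipschitz signals can be applied to the signals $Y_y$ above. If $n\ge2$ and its output speed is at most $Cv$, its incremental $\mathcal L_\infty$ gain must therefore be at least $1+(\pi^2-o(1))/(2\ln^2C)$ as $C\to\infty$. Thus Lemma 1 is asymptotically optimal, even among noncausal limiters.

The networks in Theorem 2 are large and have many cycles. An explicit tree shows the same order of growth, with a smaller constant, and also bounds the force from below.

**Proposition 3.** *Let $n\geq2$, $\mu=\sqrt{2\epsilon}$ and $J=\lfloor1/(14\mu)\rfloor\ge1$. There are a tree with equal radii $r$ and compatible commands, two moving and $2J$ constant, with the following property. In every motion that keeps all links intact and the informed robots within $r$ of their commands, one robot has peak speed at least $2^Jv/4$ and peak acceleration at least $2^Jv^2/(112r)$.*

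*Proof.* Work in $\mathbb C$ with its Euclidean inner product, and take $r=v=1$. Define
$$g_j=e^{\mathrm ij\pi/3},\qquad n_j=(g_{j+1}-2g_j)/\sqrt3,\qquad z_j=28\cdot2^jg_{j+1}.$$
Then $n_j$ is a unit vector orthogonal to $z_j$. Also, $z_j-z_{j-1}$ is orthogonal to $g_j$ and has length $14\sqrt3\cdot2^j$.

Junction robots $0,\dots,J$ have nominal positions $o_J=0$ and $o_{j-1}=o_j+|z_j-z_{j-1}|\,g_j/\mu$. For $1\le j\le J$, an anchor robot has the constant command $o_j+|z_j|\,n_j/\mu$. Join junction $j$ to junction $j-1$ and to its anchor by chains of robots. A chain of nominal length $\ell$ has $\lceil(1+2\mu^2)\ell\rceil$ links. Junction $0$ has the command $o_0+\theta(t)z_0$, where $\theta$ is a triangular wave between $-1$ and $1$ with slopes $\pm1/28$ and $\theta(0)=0$.

Attach a second copy at junction $J$, with all nominal positions negated and the same $z_j$ and $\theta$. Displace each junction $j$ by $\theta z_j$, and space the chains evenly. A chain of nominal length $\ell$ then spans at most $\ell\sqrt{1+\mu^2}\le(1-\epsilon)(1+2\mu^2)\ell$. Hence the commands are compatible, and the placement at $\theta=0$ satisfies Assumption 1.

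In any motion as in the statement, let $d_j=x_j-o_j$ and $w_j=\langle d_j,g_{j+1}\rangle$ for the first copy. A chain exceeds its nominal length by at most $2\mu^2\ell+1$, so
$$\langle d_j,g_j\rangle\ge w_{j-1}-28\sqrt3\,\mu2^j-1,\qquad\langle d_j,n_j\rangle\ge-56\,\mu2^j-2 .$$
Since $g_{j+1}=2g_j+\sqrt3n_j$, it follows that $w_j\ge2w_{j-1}-112\sqrt3\,\mu2^j-6$. When $\theta=1$, $w_0\ge27$, and thus
$$2^{-J}w_J\ge27-112\sqrt3\,\mu J-6\ge7 .$$
When $\theta=-1$, the second copy forces $2^{-J}w_J\le-7$ by symmetry. These two events alternate at intervals of $56$. The first and second differences of $w_J$ at these times have magnitudes at least $14\cdot2^J$ and $28\cdot2^J$. Dividing by $56$ and $56^2$ gives the two bounds. ∎

**Corollary 1.** *Consider point robots of mass $m$ in dimension $n\ge2$, with equal radii $r$, under Assumptions 1 and 2. The least force bound that allows every network to preserve its links and follow all compatible commands within $r$ is $(mv^2/r)\exp\big(\Theta(\epsilon^{-1/2})\big)$ as $\epsilon\to0$. The same holds if only trees are considered.*

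*Proof.* The upper bound is (14) with $\delta=\epsilon^2r/2$. The lower bound is Proposition 3. ∎

Theorems 1 and 2 together show that the worst-case cost of obeying many operators is set by the range margin. Central coordination and preview of the commands do not improve the leading term of its exponent. Two features of the controller qualify this conclusion. First, the virtual gains in (4) grow with the network, so the rates of computation and communication are not uniform in $N$. Smaller gains affect only (13), since link preservation and (14) hold for all $k_1,k_2>0$. Second, the limiter stores the past of its input and solves convex problems to select its lag.

## IV. Conclusions

This paper has shown that robots with fixed speed and force limits, starting from rest with a range margin $\epsilon$ and communicating without delay, can preserve any prescribed connected network while any number of operators issue commands of bounded speed. Compatible commands are followed within a prescribed tolerance, and other commands within an error proportional to their conflict. In dimension two or higher, the optimal worst-case speed ratio is $\exp\big((\pi+o(1))/\sqrt{2\epsilon}\big)$. For trees, and for forces, the order of the exponent has been determined but its constant has not. Communication delays, switching links and passive force feedback to the operators remain to be studied.
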